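# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A THREE-TERM RMIL CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Salihu, Kumam, Salihu and Seangwattana (2026) states that their NTTRMIL conjugate gradient method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under the strong Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof based on a single estimate for the length of the search direction. The proof needs only the standard Wolfe conditions and continuity of the gradient on the bounded level set. The same estimate gives an $O(\epsilon^{-2})$ iteration bound when the objective is bounded below and its gradient is Lipschitz continuous on the level set, which may then be unbounded.

**Mathematics Subject Classification.** 65K05, 90C06, 90C30.

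**Keywords.** Three-term conjugate gradient method, RMIL parameter, Wolfe conditions, global convergence, iteration complexity.

## 1. Introduction

This note concerns the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is differentiable with gradient $g$. From a starting point $x_1$, a conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots, \tag{1.2}$$

with a step size $\alpha_k>0$ found by a line search. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. A common three-term choice of direction is

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1}\quad(k\ge2). \tag{1.3}$$

Zhang *et al.* [13] used (1.3) with the Polak–Ribière–Polyak (PRP) parameter and chose $\theta_k$ so that $g_k^Td_k=-\|g_k\|^2$. The RMIL parameter of Rivaie *et al.* [9] replaces the PRP denominator $\|g_{k-1}\|^2$ by $\|d_{k-1}\|^2$. The corresponding three-term method has

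$$\beta_k=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}. \tag{1.4}$$

Liu *et al.* [7] proved its convergence under the standard Wolfe conditions, and Sulaiman *et al.* [11] studied a variant. More recently, Salihu *et al.* [10] added a restart rule and a hybrid term motivated by the secant equation and the Dai–Liao conjugacy condition [2]. They called the resulting method NTTRMIL.

The global convergence of NTTRMIL is Theorem 3.5 of [10]. The argument given there, the only one we know of, follows the scheme of Gilbert and Nocedal [4]. It first estimates the coefficients of the direction. It then uses Zoutendijk's condition [14] to show that the changes in $d_k/\|d_k\|$ are square summable, bounds sums of step lengths over blocks of iterations, and sets up a recursion for $\|d_k\|^2$. For the conclusion it refers to Dong *et al.* [3] and Hager and Zhang [5].

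We show that one estimate can replace all of these stages. The hybrid term is estimated as a whole, and the length of the previous direction cancels. This yields the following results.

- Under the standard Wolfe conditions, $\|d_k\|$ has an explicit bound that does not involve $\|d_{k-1}\|$ (Theorem 3.2).
- The convergence theorem of [10] follows in a few lines. The level set is still assumed bounded, but the gradient need only be continuous on it, and the standard Wolfe conditions suffice (Theorem 3.3).
- If $f$ is bounded below and $g$ is Lipschitz continuous on the level set, the method reaches $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations (Theorem 4.1). This by-product is not needed for the convergence proof.

Several ingredients are known. Bounding the directions under the hypothesis $\inf_k\|g_k\|>0$ is a standard strategy, used for example in [13]. We claim no novelty for the estimate of the terms already present in the method of [7]. The comparison of $|g_k^Td_{k-1}|$ with $d_{k-1}^Ty_{k-1}$ is taken from Hager and Zhang [5]. The closing use of uniform continuity is classical in line search theory; see Wolfe [12], and see Li *et al.* [6] for another CG method analyzed without a Lipschitz gradient. Our contribution is the cancellation in the hybrid term, which lets this elementary strategy apply to NTTRMIL. The proofs below invoke no result from these papers.

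Section 2 recalls the method, Section 3 proves convergence, and Section 4 gives the iteration bound. Section 5 concludes.

## 2. Descent property and algorithm

Fix $t>0$ and $\varphi\in(0,1)$. For $k\ge2$, let $\beta_k$ and $\theta_k$ be given by (1.4), and let

$$p_k=y_{k-1}-\frac{g_k^Ty_{k-1}}{\|g_k\|^2}\,g_k$$

be the component of $y_{k-1}$ orthogonal to $g_k$. The NTTRMIL direction [10, (2.6) and (2.14)–(2.16)] is

$$d_k=\begin{cases}-g_k,&\text{if }k=1\text{ or }g_k^Ty_{k-1}\le0,\\ -g_k+\beta_kd_{k-1}-\theta_ky_{k-1}+\eta_k\theta_kp_k,&\text{otherwise.}\end{cases} \tag{2.1}$$

The hybridization parameter $\eta_k$ is zero outside the index set

$$K=\{k\ge2:\ 0<g_k^Ty_{k-1}\le(1-\varphi)\|g_k\|\|y_{k-1}\|\}. \tag{2.2}$$

For $k\in K$ it is

$$\eta_k=\frac{\|y_{k-1}\|^2-g_k^Ty_{k-1}-ts_{k-1}^Td_{k-1}}{\|y_{k-1}\|^2-(g_k^Ty_{k-1})^2/\|g_k\|^2}=-\frac{g_{k-1}^Ty_{k-1}+ts_{k-1}^Td_{k-1}}{\|p_k\|^2}. \tag{2.3}$$

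The second form follows from $y_{k-1}-g_k=-g_{k-1}$ and Pythagoras' theorem. The denominator is positive by (2.2).

Both $\beta_kd_{k-1}-\theta_ky_{k-1}$ and $p_k$ are orthogonal to $g_k$. Hence, as noted in [10],

$$g_k^Td_k=-\|g_k\|^2,\qquad\text{and so}\qquad\|d_k\|\ge\|g_k\|. \tag{2.4}$$

In particular, no denominator vanishes as long as the gradients are nonzero.

**Algorithm 1: NTTRMIL method.**

**Step 1:** Choose $x_1\in\mathbb R^n$, $\epsilon\ge0$, $t>0$, $\varphi\in(0,1)$ and $0<\delta<\sigma<1$. Set $k=1$.

**Step 2:** Stop if $\|g_k\|\le\epsilon$.

**Step 3:** Form $d_k$ from (2.1).

**Step 4:** Find $\alpha_k>0$ that satisfies the standard Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.5}$$

**Step 5:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

By (2.4), the two conditions in (2.5) can be written as

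$$\delta\alpha_k\|g_k\|^2\le f(x_k)-f(x_{k+1}), \tag{2.6}$$

$$(1-\sigma)\|g_k\|^2\le d_k^Ty_k. \tag{2.7}$$

**Remark 2.1.** In [10], the second condition in (2.5) is replaced by the stronger requirement $|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k$. Every run of that algorithm is therefore a run of Algorithm 1. As usual, step sizes of either kind exist whenever $f$ is bounded below.

## 3. Convergence analysis

By (2.6), all iterates lie in the level set $\Gamma=\{x\in\mathbb R^n:f(x)\le f(x_1)\}$. We prove convergence under the following hypothesis.

**Assumption 3.1.** The set $\Gamma$ is bounded, and $g$ is continuous on $\Gamma$.

This is weaker than Assumption 3.1 of [10], which also requires $g$ to be Lipschitz continuous on a neighborhood of $\Gamma$. We begin with the estimate for the direction, which holds for any differentiable $f$.

**Theorem 3.2.** *Every direction $d_k$, $k\ge2$, generated by Algorithm 1 satisfies*

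$$\|d_k\|\le\|g_k\|+\frac{2\|g_k\|\|y_{k-1}\|}{\|g_{k-1}\|}+\frac{\|y_{k-1}\|+t\|s_{k-1}\|}{\varphi(1-\sigma)}. \tag{3.1}$$

*Proof.* Write $d,s,y$ for $d_{k-1},s_{k-1},y_{k-1}$, and recall from (2.4) that $\|g_{k-1}\|\le\|d\|$. By (1.4), each of $\beta_kd$ and $\theta_ky$ has norm at most $\|g_k\|\|y\|/\|d\|\le\|g_k\|\|y\|/\|g_{k-1}\|$. It remains to bound $\eta_k\theta_kp_k$ for $k\in K$.

By (2.7), $g_k^Td=d^Ty-\|g_{k-1}\|^2$ is the difference of two numbers in the interval $[0,\,d^Ty/(1-\sigma)]$. This gives the first of the following inequalities, and (2.2) gives the second:

$$|\theta_k|\le\frac{\|y\|}{(1-\sigma)\|d\|},\qquad \|p_k\|\ge\|y\|-\frac{|g_k^Ty|}{\|g_k\|}\ge\varphi\|y\|>0.$$

Therefore, by (2.3),

$$\|\eta_k\theta_kp_k\|=\frac{|g_{k-1}^Ty+ts^Td|}{\|p_k\|}\,|\theta_k|\le\frac{\|d\|\,(\|y\|+t\|s\|)}{\varphi\|y\|}\cdot\frac{\|y\|}{(1-\sigma)\|d\|}=\frac{\|y\|+t\|s\|}{\varphi(1-\sigma)}.\qquad\square$$

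The next result contains Theorem 3.5 of [10].

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 1 either stops after finitely many iterations or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise the sequence is infinite and there is $\rho>0$ with $\|g_k\|\ge\rho$ for all $k$. Since $\Gamma$ is compact, the sequences $\{g_k\}$, $\{y_k\}$ and $\{s_k\}$ are bounded. Thus (3.1) gives a constant $M$ with $\|d_k\|\le M$ for all $k$.

Summing (2.6) gives $\delta\rho^2\sum_k\alpha_k\le f(x_1)-\min_\Gamma f$, so $\|s_k\|\le M\alpha_k\to0$. Because $g$ is uniformly continuous on $\Gamma$, it follows that $y_k\to0$. But (2.7) gives $(1-\sigma)\rho^2\le M\|y_k\|$ for all $k$, a contradiction. $\square$

**Remark 3.4.** The analysis in [10] relies on a uniform bound for $\eta_k$ alone. In its derivation [10, (3.10)], a factor $\|y_{k-1}\|^{-2}$ is dropped between the first two lines, and the final constant still involves the reciprocal of a step size. Theorem 3.2 needs no such bound. In the product $\eta_k\theta_kp_k$, the vector $p_k$ cancels one power of the denominator $\|p_k\|^2$, and the factor $\theta_k$ compensates for the other.

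## 4. Iteration complexity

Iteration bounds are known for CG methods that use an Armijo line search and restart whenever the direction is too long relative to the gradient; see Chan-Renous-Legoubin and Royer [1] and Mohammad *et al.* [8]. Algorithm 1 has no such length test, but (3.1) can take its place. Assumption 3.1 is not used in this section.

**Theorem 4.1.** *Suppose that $\Delta=f(x_1)-\inf f$ is finite and that $\|g(u)-g(v)\|\le L\|u-v\|$ for all $u,v\in\Gamma$. If $\epsilon>0$, then Algorithm 1 stops after at most*

$$\left(\frac{L}{1-\sigma}+2C\right)\frac{\Delta}{\delta\epsilon^2}$$

*iterations, where $C=2L+\dfrac{L+t}{\varphi(1-\sigma)}$.*

*Proof.* Suppose that iterations $1,\dots,N$ are carried out, so that $\|g_k\|>\epsilon$ for $k\le N$. For these $k$, put

$$z_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad a_k=z_k\|s_k\|=\alpha_k\|g_k\|^2.$$

By (2.7), $(1-\sigma)z_k\le\|y_k\|\le L\|s_k\|$. Together with (2.6), this gives the two inequalities that underlie Zoutendijk's condition [14]:

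$$z_k^2\le\frac{La_k}{1-\sigma},\qquad\sum_{k=1}^Na_k\le\frac\Delta\delta. \tag{4.1}$$

For $k<N$, dividing (3.1) at index $k+1$ by $\|g_{k+1}\|^2$ gives $1/z_{k+1}\le1/\epsilon+C\|s_k\|/\epsilon^2$. This also holds for $k=N$ if we define $z_{N+1}=z_1$, because $z_1=\|g_1\|>\epsilon$. Hence, for $1\le k\le N$,

$$\frac{z_k}{z_{k+1}}\le\frac{z_k}{\epsilon}+\frac{Ca_k}{\epsilon^2}\le\frac12+\frac{z_k^2+2Ca_k}{2\epsilon^2}.$$

The $N$ positive ratios on the left have product $1$, so their sum is at least $N$ by the arithmetic–geometric mean inequality. Summing and using (4.1), we obtain

$$N\le\frac N2+\frac12\left(\frac{L}{1-\sigma}+2C\right)\frac{\Delta}{\delta\epsilon^2},$$

which is the stated bound. $\square$

## 5. Conclusion

The global convergence of NTTRMIL follows from the single estimate (3.1). The RMIL denominator controls the two classical terms of the direction, while the angle test (2.2) and the Wolfe curvature condition control the hybrid term. Under the standard Wolfe conditions, this gives $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded and the gradient is continuous on it. It also gives an $O(\epsilon^{-2})$ iteration bound when $f$ is bounded below and the gradient is Lipschitz continuous on the level set.
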